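# Planar elliptic fields from finitely many histograms: spatial regression with unobserved locations

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the estimation of a planar field that solves a known second order elliptic equation with analytic coefficients and obeys a known bound. Neither its boundary values nor the observation locations are available. The data are histograms of noisy values, sampled uniformly in a fixed number of subdomains, as in echo-Doppler acquisitions.

We prove that, among solutions satisfying a gradient condition at one point, the histograms on two sufficiently small adjacent triangles determine the solution on the whole domain. If the forcing term dominates the reaction term at one point, six triangles suffice with no gradient condition.

For known ordinary smooth errors with finite Fisher information, an estimator based on the two histograms attains, up to a power of $\log n$, the minimax risk of the experiment in which all locations are observed. For Gaussian errors the minimax risk is $\exp(-\Theta(\log n/\log\log n))$, and no finite family of subdomains improves the order of the exponent. As an application, under a priori bounds, eight subdomains determine the pressure gradient, the velocity and the unknown cross-section of a Poiseuille flow.

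## 1 Introduction

In this paper we show that a governing partial differential equation (PDE) can replace the knowledge of where the observations were taken.

The question comes from Azzimonti's work [5] on blood velocity in a section of the carotid artery. An echo-Doppler scan inspects seven small subdomains, called beams. Each returns a histogram of the velocities of the blood cells inside it, whose positions are not recorded. In [5, Section 1.3] each histogram is reduced to its mean, and a PDE penalty supplies the missing information. Section 1.4.2 of that work observes that the resulting model does not support an accurate quantification of pointwise uncertainty.

Finitely many means cannot identify an element of an infinite dimensional family, however many cells are measured. A histogram, on the other hand, is a function of one variable, and so is the boundary datum of a planar elliptic equation. We therefore ask whether a fixed number of whole histograms determines the field, and how much is lost by not seeing the locations.

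We take the equation as known and the boundary values as unknown. In [5] the boundary values are known and part of the forcing term is free. An arbitrary unknown forcing term cannot be identified (Remark 1), but a small one is tolerated (Remark 3).

The convergence theory for regression with PDE information, from Arnone et al. [4] to the minimax results of Doumèche [13], assumes observed locations. Regression without locations is called uncoupled or unlinked regression. There a nonparametric function is usually identified by monotonicity on the line [6, 17], or by cyclical monotonicity for a vector response [18]. Neither applies to a scalar field in the plane. For monotone functions and Gaussian errors, Rigollet and Weed [17] found the minimax rate $\log\log n/\log n$.

Doppler and histogram tomography [3, 15, 19] use value distributions along a continuum of lines. Botvinick-Greenhouse and Yang [9] determine a diffeomorphism from the images of finitely many generic densities. Their argument uses the change of variables formula, which is unavailable for a scalar field. Doppler spectra of axisymmetric power-law profiles were computed in [1]. We know of no earlier theorem that recovers general solutions of an elliptic equation from finitely many histograms.

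Our main observation is that the linearized problem, after integration along the isolines of the field, becomes a nonlocal boundary value problem of Bitsadze–Samarskii type [7]. Boundary values are tied to values on the edge shared by two beams, so a maximum principle applies.

Section 2 introduces the model and the estimator. Section 3 proves uniqueness and stability. Section 4 derives the statistical upper and lower bounds. Section 5 applies the results to flow in a vessel of unknown shape.

## 2 Model for histogram data

Let $\Omega\subset\mathbb R^2$ be a bounded, connected, open set, and let
$$Lf=-\operatorname{div}(\mathbf K\nabla f)+\mathbf b\cdot\nabla f+\gamma f .$$

**Assumption 1.** On a neighborhood of $\bar\Omega$, the coefficients and the forcing term $u$ are known and real analytic, $\mathbf K$ is symmetric and positive definite, and $\gamma\ge0$.

This assumption holds throughout. For a fixed $M>0$ we consider
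$$\mathcal F=\{f:\ Lf=u\text{ in }\Omega,\ |f|\le M\}.$$
No boundary condition is imposed. We write $\|\cdot\|_\omega$ for the supremum norm on a set $\omega$. The positive constants $c,C$ may change from line to line.

The histogram of $f$ on a beam $D\subset\Omega$ is described by
$$F_f^D(t)=|\{\mathbf x\in D:f(\mathbf x)\le t\}|/|D|.$$
Given beams $D_1,\dots,D_N$, we observe
$$z_{ij}=f_0(\mathbf p_{ij})+\epsilon_{ij},\qquad i=1,\dots,N,\quad j=1,\dots,n. \tag{2.1}$$
The points $\mathbf p_{ij}$ are uniform on $D_i$ and unobserved. The errors have a known law $\nu$, and all these variables are independent. The beams do not depend on $n$.

Let $Q$ be a closed convex quadrilateral with consecutive vertices $A,V^-,B,V^+$, no three collinear, whose diagonals meet at the origin. The diagonal $AB$ cuts it into the triangles $T^\pm=ABV^\pm$. The *probe* of size $\rho$ at $\mathbf p\in\Omega$ is $Q_\rho=\mathbf p+\rho Q$. Its two beams are $D^\pm=\mathbf p+\rho T^\pm$. We call it *skew* if the origin is not the midpoint of $AB$. Put
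$$\mathcal E=\{V^\pm-A,\ B-V^\pm\},\qquad d(f,g)=\max_\pm\|F_f^{D^\pm}-F_g^{D^\pm}\|_{\mathbb R},$$
and, for $m>0$,
$$\mathcal F_m=\{f\in\mathcal F:\ \nabla f(\mathbf p)\cdot e\ge m\text{ for all }e\in\mathcal E\}.$$
We call this inequality the *shear condition*. For a square pixel cut along its diagonal, it asks that both partial derivatives at the center be at least a given positive number.

**Problem 1.** *For $\mathcal G=\mathcal F_m$ or $\mathcal G=\mathcal F$, find*
$$\hat f\in\operatorname*{argmin}_{f\in\mathcal G}J(f),\qquad J(f)=\max_i\|\hat F_i-F_f^{D_i}*\nu\|_{\mathbb R},$$
*where $\hat F_i$ is the empirical distribution function of $z_{i1},\dots,z_{in}$.*

We use three classical facts.

**(F1)** The elements of $\mathcal F$ extend holomorphically, with a common bound, to a common complex neighborhood of any compact subset of $\Omega$ [16]. In particular, $\mathcal F$ and $\mathcal F_m$ are compact for locally uniform convergence of all derivatives.

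**(F2)** Consider a uniformly elliptic operator with smooth coefficients on a bounded domain $O$. Given a disc $O'\subset O$ and a compact $\omega\subset O$, there are $C$ and $\alpha\in(0,1)$ such that all bounded solutions of the homogeneous equation satisfy
$$\|\varphi\|_\omega\le C\|\varphi\|_{O'}^\alpha\|\varphi\|_O^{1-\alpha}.$$
This is the three-spheres inequality, iterated along chains of discs [2, 11].

**(F3)** For a uniformly elliptic operator $P$ with Lipschitz principal coefficients and bounded lower order coefficients, and for bounded $R$,
$$|\nabla U(z)|\le C\big(R^{-1}\|U\|_{B_R(z)}+R\|PU\|_{B_R(z)}\big).$$
The constant depends only on these bounds [14, Theorem 8.32].

The functional $J$ is jointly Borel in the data and in $f$, and lower semicontinuous in $f$. By (F1) and [10], Problem 1 has a measurable solution. It involves no smoothing parameter.

## 3 Well posedness analysis

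### 3.1 The linearized problem

We first work on $Q$ itself. We rotate it so that $B-A$ points along the positive $x$-axis, and label the triangles so that $T^+\subset\{y\ge0\}$. Write $\|\cdot\|_k$ for the norm of $C^k(Q)$.

Fix $\Lambda\ge1$ and let $0<\varepsilon\le1$. An operator $P=\mathbf a:D^2+\mathbf a_1\cdot\nabla+a_0$ with smooth coefficients is *admissible* if
$$\Lambda^{-1}\mathbf I\le\mathbf a\le\Lambda\mathbf I,\qquad \|\nabla\mathbf a\|_1+\|\mathbf a_1\|_1+\|a_0\|_0\le\varepsilon .$$
A function $f$, smooth near $Q$, is *admissible* if on $Q$
$$\nabla f\cdot e\ge\Lambda^{-1}\ \ (e\in\mathcal E),\qquad|\nabla f|\le\Lambda,\qquad\|D^2f\|_1\le\varepsilon .$$
In this subsection constants depend only on $Q$ and $\Lambda$.

Let $f$ be admissible. Since $B-A$ is the sum of two elements of $\mathcal E$, we have $f_x\ge c$. Hence $\Theta(x,y)=(f(x,y),y)$ is a bi-Lipschitz diffeomorphism of $Q$ onto a set $S$.

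As $|y|$ grows, $f$ increases at the left endpoint of the horizontal slice of $Q$ and decreases at the right endpoint, both at rate at least $c$. Therefore
$$S=\{(t,y):\ f(A)\le t\le f(B),\ y^-(t)\le y\le y^+(t)\},$$
where $y^-\le0\le y^+$, and the two graphs form $\partial S$.

Put $w(t)=(t-f(A))(f(B)-t)$ and $r(z)=\operatorname{dist}(z,\{A,B\})$. Admissibility and the geometry of $Q$ give
$$w\circ f\asymp r\ \text{ on }Q,\qquad |y|\asymp r\ \text{ on }\partial Q,\qquad\operatorname{dist}(\cdot,\partial Q)\asymp r\ \text{ on }AB. \tag{3.1}$$
To a smooth function $\varphi$ we associate
$$v=(\varphi/f_x)\circ\Theta^{-1},\qquad\psi(t,y)=\int_0^yv(t,y')\,dy'. \tag{3.2}$$
The boundary values of $\psi$ are the linearized data.

**Lemma 1.** *Let $f,g$ be admissible, $\varphi=g-f$ and $G^\pm=F_f^{T^\pm}-F_g^{T^\pm}$. Then $|G^\pm|\le C\|\varphi\|_0$, the function $G^\pm$ is Lipschitz with constant $C\|\varphi\|_1$, and*
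$$\|\psi\|_{\partial S}\le C\max_\pm\|G^\pm\|_{\mathbb R}+C\|\varphi\|_0\|\varphi\|_1 .$$

*Proof.* Put $\delta=\|\varphi\|_0$. Let $x_f(t,y)$ be the largest $x$ in the slice at height $y$ with $f(x,y)\le t$, or the left endpoint if there is none. Then
$$|T^+|\,G^+(t)=\int_{y>0}(x_f-x_g)(t,y)\,dy,\qquad|x_f-x_g|\le C\delta,$$
and $x_f,x_g$ are uniformly Lipschitz in $t$.

Fix $t$. Call $y$ exceptional if $t$ is within $\delta$ of the value of $f$ at an endpoint of the slice. These $y$ have measure at most $C\delta$. They contribute $O(\delta^2)$ to the integrals of $x_f-x_g$ and of $v$, and $O(\delta)$ to the derivative of $G^+$.

For any other $y$, either $(t,y)\notin S$ and $x_f=x_g$ near $t$, or $f(x_f,y)=t=g(x_g,y)$. In the second case the mean value theorem gives
$$x_f-x_g=v(t,y)+O(\delta\|\varphi\|_1),$$
$$\partial_t(x_f-x_g)=\frac1{f_x(x_f,y)}-\frac1{g_x(x_g,y)}=O(\|\varphi\|_1).$$
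Integration in $y$ gives the Lipschitz bound. It also gives $|T^+|G^+(t)=\psi(t,y^+(t))+O(\delta\|\varphi\|_1)$ for $f(A)\le t\le f(B)$. The lower triangle is treated in the same way. ∎

The next estimate is the core of the paper.

**Lemma 2.** *There is $\varepsilon_0>0$ such that, if $P$ and $f$ are admissible with $\varepsilon\le\varepsilon_0$, every smooth solution of $P\varphi=0$ on $Q$ satisfies*
$$\|\varphi\|_0^6\le C\|\psi\|_{\partial S}\,\|\varphi\|_2^5 .$$

*Proof.* Normalize $\|\varphi\|_2=1$. The derivatives of $v$ and $\psi$ up to order two are then bounded by $C$. Let $\sigma>0$ satisfy $\|\psi\|_{\partial S}\le\sigma^6$. We must show that $\|\varphi\|_0\le C\sigma$, and we may assume that $\sigma$ is small. Put
$$Y=\|\nabla\psi\|_S,\qquad X=\varepsilon Y+\sigma .$$
We shall prove that $Y\le CX$.

*Step 1: the equation for $\psi$.* Substitute $\varphi=f_x\,(v\circ\Theta)$ in $P\varphi=0$ and divide by $f_x\,\mathbf a\nabla f\cdot\nabla f$. This gives
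$$\mathcal Av+\boldsymbol\mu\cdot\nabla v+\mu_0v=0,\qquad\mathcal A=\partial_t^2+2q_1\partial_t\partial_y+q_2\partial_y^2 . \tag{3.3}$$
The operator $\mathcal A$ is uniformly elliptic. The $C^1$ norms of $\nabla q_1,\nabla q_2,\boldsymbol\mu$ and the supremum of $|\mu_0|$ are $O(\varepsilon)$.

Because the coefficient of $\partial_t^2$ is constant and $\psi_y=v$,
$$\partial_y(\mathcal A\psi)=\boldsymbol\kappa\cdot\partial_y\nabla\psi-\mu_0\psi_y,\qquad\boldsymbol\kappa=(2\partial_yq_1,\partial_yq_2)-\boldsymbol\mu .$$
Integrating from $0$ to $y$, by parts in the first term, we obtain
$$\mathcal A\psi=h(t)+E,\qquad|E|\le C\varepsilon Y,\qquad h(t)=(2q_1v_t+q_2v_y)(t,0). \tag{3.4}$$
Let $H''=-h$, with $H=0$ at $f(A)$ and $f(B)$. Since $|h|\le C$, we have $|H|\le Cw$. The function $\Psi=\psi+H(t)$ satisfies $\mathcal A\Psi=E$ and $\Psi(t,0)=H(t)$.

*Step 2: the nonlocal maximum principle.* Let
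$$Z=\Psi-C_0(\varepsilon Y+\sigma^2)\,w(t)-\sigma^2y^2 .$$
Since $\mathcal Aw=-2$, a large $C_0$ makes $\mathcal AZ>0$. Thus $Z$ attains its maximum at some $(t,y)\in\partial S$.

The inequality $Z(t,y)\ge Z(t,0)$ reads $\psi(t,y)\ge\sigma^2y^2$. Hence $|y|\le\sigma^2$, and $w(t)\le C\sigma^2$ by (3.1). It follows that
$$\max Z\le\sigma^6+|H(t)|\le C\sigma^2 .$$
The same argument applies to $-\Psi$. As $\psi(t,y)=\Psi(t,y)-\Psi(t,0)$, we conclude that
$$|\Psi|+|\psi|\le C(\varepsilon Yw+\sigma^2)\quad\text{on }S. \tag{3.5}$$

*Step 3: a bound for $h$.* Suppose $w(t)\ge\sigma$. By (3.1), $S$ contains a disc of radius $cw(t)$ about $(t,0)$. On it, $|\Psi|\le CXw(t)$ and $|\mathcal A\Psi|\le CX$. By (F3), $|v|=|\Psi_y|\le CX$ on the concentric disc of half the radius. Applying (F3) to (3.3) gives $|\nabla v(t,0)|\le CX/w(t)$. Hence
$$|h(t)|\le CX/w(t). \tag{3.6}$$
If $w(t)<\sigma$, then (3.6) follows from $|h|\le C$.

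*Step 4: the gradient up to the boundary.* Put $U=\psi\circ\Theta$. By (3.1) and (3.4)–(3.6),
$$|U|\le C(Xr+\sigma^2),\qquad|\mathbf a:D^2U|\le CX/r,\qquad\|U\|_{\partial Q}\le\sigma^6 .$$
Take $z\in Q$ with $s=\operatorname{dist}(z,\partial Q)\ge\sigma$, and write $r_0=r(z)\ge s$. On $Q\cap B_{0.7r_0}(z)$ we have $|U|\le CXr_0$ and $|\mathbf a:D^2U|\le CX/r_0$. We claim that
$$|U|\le CXs\quad\text{on }B_{s/2}(z). \tag{3.7}$$

This is immediate if $s\ge r_0/10$. Otherwise put $R=r_0/6$. By convexity, some exterior disc $B_R(z_1)$ touches $Q$ at a boundary point nearest to $z$. The set $O=Q\cap B_{2R}(z_1)$ contains $B_{s/2}(z)$ and lies in $B_{0.7r_0}(z)$. On $O$ consider the barrier
$$W=C_1XR\,\big(1-(R/|\cdot-z_1|)^{2\Lambda^2}\big)\ge0 .$$
It satisfies $\mathbf a:D^2W\le-cC_1X/R$, and $W\ge cC_1XR$ on the outer circle. For large $C_1$, the comparison principle gives $|U|\le\sigma^6+W$ on $O$. Since $W\le CXs$ on $B_{s/2}(z)$ and $\sigma^6\le Xs$, the claim (3.7) follows.

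By (F3) and (3.7), $|\nabla U(z)|\le CX$. Every point of $Q$ is within $C\sigma$ of such a point $z$, and $\|U\|_2\le C$. Therefore
$$Y\le C(\varepsilon Y+\sigma).$$
For small $\varepsilon_0$ this yields $Y\le C\sigma$. Finally, $\|\varphi\|_0\le C\|\psi_y\|_S\le C\sigma$. ∎

### 3.2 Two beams

**Theorem 1.** *Fix $\mathbf p,Q,m,M$. There is $\rho_0>0$ such that, for every $\rho\le\rho_0$ and all $f,g\in\mathcal F_m$,*
$$\|f-g\|_{Q_\rho}\le C\,d(f,g)\,\log^{20}\!\big(e+1/d(f,g)\big), \tag{3.8}$$
*where the right side is zero if $d(f,g)=0$. For each compact $\omega\subset\Omega$ there is $\alpha>0$ such that*
$$\|f-g\|_\omega\le C\,d(f,g)^\alpha . \tag{3.9}$$
*The constants may depend on $\rho$, but not on $f$ or $g$. In particular, equality of the two histograms implies $f=g$ in $\Omega$.*

*If the probe is skew, the same conclusions hold for $f\in\mathcal F_m$ and every $g\in\mathcal F$.*

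*Proof.* Define on $Q$
$$\tilde f(z)=\frac{f(\mathbf p+\rho z)-f(\mathbf p)}\rho,\qquad\tilde g(z)=\frac{g(\mathbf p+\rho z)-f(\mathbf p)}\rho,\qquad\varphi=\tilde g-\tilde f. \tag{3.10}$$
This rescaling leaves $d=d(f,g)$ unchanged. By (F1), the gradients of $\tilde f,\tilde g$ are bounded and their derivatives of orders $2$ to $11$ are $O(\rho)$. The function $\varphi$ solves the rescaled homogeneous equation $P\varphi=0$. For small $\rho$, both $P$ and $\tilde f$ are admissible, with $\Lambda$ independent of $\rho$ and $\varepsilon=O(\rho)$.

We claim that, for any $\tau>0$, we have $\|\varphi\|_{11}\le\tau$ whenever $\rho$ and $d$ are small enough.

Suppose not. When $d<1$ the ranges of $\tilde f$ and $\tilde g$ overlap, so $\tilde g(0)$ is bounded. Passing to a limit, we obtain distinct affine functions $f_\infty,g_\infty$ with the same histograms on $T^\pm$, and
$$f_\infty(A)<f_\infty(V^\pm)<f_\infty(B).$$
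The law of a nonconstant affine function on a triangle has a tent-shaped density whose knots are the vertex values. Thus $f_\infty$ and $g_\infty$ have the same vertex values on each triangle, up to order. If $g\in\mathcal F_m$, the order is also the same, which is a contradiction.

In the skew case, $g_\infty$ takes the minimum value $f_\infty(A)$ at exactly one vertex of each triangle. It cannot take it at both $V^+$ and $V^-$. Otherwise it would take it at the origin, which lies between $A$ and $B$, where the values are larger. So the minimum is taken at $A$ or $B$, and the same holds for the maximum.

Hence $g_\infty=f_\infty$ at $V^\pm$, and therefore at the origin. The values at $A$ and $B$ are either unchanged or exchanged. An exchange would force the origin to be the midpoint of $AB$. This proves the claim.

For small $\tau$, the function $\tilde g$ is also admissible, after doubling $\Lambda$. Lemmas 1 and 2 give
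$$\|\varphi\|_0^6\le Cd\,\|\varphi\|_2^5+C\|\varphi\|_0\|\varphi\|_1\|\varphi\|_2^5 .$$
The interpolation inequalities $\|\varphi\|_j\le C\|\varphi\|_0^{1-j/11}\|\varphi\|_{11}^{j/11}$ bound the last term by $C\tau\|\varphi\|_0^6$. These constants do not depend on $\rho$. We fix $\tau$ so that this term is absorbed, and then fix $\rho$. For small $d$ we obtain
$$\|\varphi\|_0^6\le Cd\,\|\varphi\|_2^5 . \tag{3.11}$$

Suppose $\delta=\|\varphi\|_0>0$, and put $\ell=\log(e+1/\delta)$. By (F1), $\varphi$ is holomorphic and uniformly bounded on a polydisc of radius $c/\rho$. Its Taylor polynomial of degree $k$ therefore approximates it in $C^2(Q)$ within $C2^{-k}$.

Markov's inequality states that $\|\nabla\Pi\|_0\le Ck^2\|\Pi\|_0$ for polynomials of degree $k$ [20]. Taking $k$ equal to a large multiple of $\ell$, and then using (3.11), we find
$$\|\varphi\|_1\le C\delta\ell^2,\qquad\|\varphi\|_2\le C\delta\ell^4,\qquad\delta\le Cd\,\ell^{20}. \tag{3.12}$$
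Either $\delta\le d$ or $\ell\le\log(e+1/d)$, so (3.8) follows for small $d$. For the remaining $d$ it follows from $|f-g|\le2M$. Fact (F2) gives (3.9). ∎

**Remark 1.** Smoothness cannot replace the equation. Let $\Phi$ be a smooth area-preserving diffeomorphism that is the identity outside a disc contained in one beam. Then $f$ and $f\circ\Phi$ have the same histograms and the same boundary values, and in general they differ.

**Remark 2.** The shape of the beams matters. Let $L=-\Delta$, let $u$ be constant, and let $-2q''=u$. The functions
$$f_\pm=q(x+y)\pm\varepsilon\, e^{\pi(x+y)/\rho}\sin\big(\pi(x-y)/\rho\big)$$
are solutions. Reflecting a pixel of the grid $\rho\mathbb Z^2$ in its rising diagonal exchanges them. They therefore have the same histogram on *every* pixel. For suitable $q,m,M$ and small $\varepsilon$, both belong to $\mathcal F_m$. One pixel cut in two then determines the field, while the whole uncut grid does not.

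### 3.3 Six beams

For a forced equation, the shear condition can be removed.

**Theorem 2.** *Suppose that $u(\mathbf p)>\gamma(\mathbf p)M$ at some $\mathbf p\in\Omega$. There are three disjoint skew probes, of any sufficiently small size, and $m>0$ such that every $f\in\mathcal F$ satisfies the shear condition for at least one of them. Their six histograms determine every element of $\mathcal F$. Moreover, (3.9) holds for all $f,g\in\mathcal F$, with $d$ the maximum over the six beams.*

*Proof.* Put $u_0=u(\mathbf p)-\gamma(\mathbf p)M$ and
$$\mathbf n_j=\sqrt{2/3}\;\mathbf K(\mathbf p)^{1/2}\big(\cos\tfrac{2\pi j}3,\sin\tfrac{2\pi j}3\big)^T,\qquad j=1,2,3.$$
Then $\sum_j\mathbf n_j=0$ and $\sum_j\mathbf n_j\mathbf n_j^T=\mathbf K(\mathbf p)$. For small $r>0$ let $\mathbf p_j=\mathbf p-r\mathbf n_j$ and $s_j=\mathbf n_j\cdot\nabla f(\mathbf p_j)$. By (F1) and the equation, uniformly over $\mathcal F$,
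$$\sum_js_j=-r\,\mathbf K(\mathbf p):D^2f(\mathbf p)+O(r^2)\ge ru_0-Cr|\nabla f(\mathbf p)|-Cr^2 .$$

Suppose that every $s_j$ is at most $ru_0/6$. The three numbers $\mathbf n_j\cdot\nabla f(\mathbf p)$ are then at most $Cr$ and sum to zero, so $|\nabla f(\mathbf p)|\le Cr$. This gives $ru_0/2\ge ru_0-Cr^2$, which is false for small $r$.

Fix such an $r$ and put $m=ru_0/12$. For every $f\in\mathcal F$, some $s_j$ exceeds $2m$. At $\mathbf p_j$ use the skew quadrilateral with
$$A=-\mathbf n_j,\qquad B=2\mathbf n_j,\qquad V^\pm=\pm\kappa\,\mathbf n_j^\perp .$$
Since gradients are uniformly bounded, for small $\kappa>0$ the inequality $s_j>2m$ implies the shear condition. Theorem 1 completes the proof. ∎

### 3.4 Probes of arbitrary size

Uniqueness persists for large probes, and without the bound $M$, outside countably many gradient directions. Here $Q\subset\Omega$ is any convex quadrilateral, with beams $T^\pm$.

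Suppose that $f$ has positive derivatives along $V^\pm-A$ throughout $Q$. Parametrize $T^\pm$ by $A+se_\theta$, where $s,\theta\in[0,1]$ and
$$e_\theta=(1-\theta)(B-A)+\theta(V^\pm-A).$$
The area element is $2|T^\pm|\,s\,ds\,d\theta$. For $t$ between $f(A)$ and the minimum of $f$ on the edge $V^\pm B$, we thus have
$$F_f^{T^\pm}(t)=\int_0^1s_f(t,\theta)^2\,d\theta,\qquad\text{where } f(A+s_fe_\theta)=t. \tag{3.13}$$

**Proposition 1.** *Suppose that the angle of $T^+$ at $A$, in the metric $\mathbf K(A)^{-1}$, is an irrational multiple of $\pi$. There is a countable set of directions with the following property. Let $Lf=Lg=u$ in $\Omega$, and let both functions have positive derivatives along $V^\pm-A$ throughout $Q$. If their histograms on $T^\pm$ agree, and the direction of $\nabla f(A)$ is outside the countable set, then $f=g$.*

*Proof.* As in corner scattering [8], we examine the lowest Taylor term at the vertex.

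The minima agree, so $f(A)=g(A)$. Put $\tau=t-f(A)$ and $l(e)=\nabla f(A)\cdot e$. By (3.13),
$$F_f^{T^\pm}(t)\sim\frac{\tau^2}{l(B-A)\,l(V^\pm-A)}\qquad(\tau\downarrow0).$$
The ratio of these two coefficients determines $l$ up to a positive factor. Either coefficient then fixes the factor. Thus $\nabla f(A)=\nabla g(A)$.

If $f\ne g$, the lowest Taylor term $\Pi$ of $g-f$ at $A$ has degree $k\ge2$ and solves $\mathbf K(A):D^2\Pi=0$. We have
$$s_f-s_g=\tau^k\,\Pi(e_\theta)\,l(e_\theta)^{-k-1}+O(\tau^{k+1}).$$
So (3.13) implies $\int_0^1\Pi(e_\theta)\,l(e_\theta)^{-k-2}d\theta=0$ for both triangles.

Choose linear coordinates in which $\mathbf K(A)=\mathbf I$. Let $\alpha_1,\alpha_2,\alpha_3$ be the angles of the three edges leaving $A$, and let $\vartheta$ be the angle of the gradient. Rotate so that the gradient points along the $x$-axis. The two identities then say that $\Pi(1,y)$ has zero integral between any two of the points $y_j=\tan(\alpha_j-\vartheta)$.

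Write $\Pi=\partial_y\operatorname{Re}\big(a(x+iy)^{k+1}\big)$ with $a\ne0$. Then $\operatorname{Re}\big(a(1+iy_j)^{k+1}\big)$ does not depend on $j$. Consequently
$$\det\big[\cos((k+1)\alpha_j),\ \ \sin((k+1)\alpha_j),\ \ \cos^{k+1}(\alpha_j-\vartheta)\big]_{j=1}^3=0 .$$
By irrationality, one cofactor of the last column is nonzero. The $(k+1)$-th powers of three pairwise independent linear forms are linearly independent. The determinant is therefore a nonzero trigonometric polynomial in $\vartheta$, and it has finitely many zeros for each $k$. These zeros form the countable set. ∎

## 4 Properties of the estimator

We consider two designs, each with a sufficiently small fixed $\rho$.

- **Design I:** the two beams of Theorem 1, with $\mathcal G=\mathcal F_m$.
- **Design II:** the six beams of Theorem 2, under its hypothesis, with $\mathcal G=\mathcal F$.

We call $\nu$ *ordinary smooth* of order $\beta\ge0$ if its characteristic function satisfies $|\hat\nu(\lambda)|\ge c(1+|\lambda|)^{-\beta}$. This includes Laplace errors and noiseless data.

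### 4.1 Upper bounds

**Lemma 3.** *After reducing $\rho_0$, independently of $\nu$, the following holds. Let $f,g$ be as in Theorem 1, and suppose that*
$$\max_\pm\|(F_f^{D^\pm}-F_g^{D^\pm})*\nu\|_{\mathbb R}\le\zeta,$$
*where $\zeta>0$ is sufficiently small.*

*(a) If $\nu$ is ordinary smooth of order $\beta$, then $\|f-g\|_{Q_\rho}\le C\zeta\log^{84+88\beta}(1/\zeta)$.*

*(b) For every $\nu$, $\ \|f-g\|_{Q_\rho}\le C\exp\big(-c\log(1/\zeta)/\log\log(1/\zeta)\big)$.*

*Proof.* We use the rescaling (3.10), dilate $\nu$ accordingly, and keep the notation $\delta,\ell,d$. We may assume $\delta>0$.

First, $\|\varphi\|_{11}\to0$ uniformly as $\zeta\to0$. Indeed, any limit pair provided by (F1) satisfies $G^\pm*\nu=0$. Since $G^\pm$ has compact support, its Fourier transform is entire. This transform vanishes near the origin, where $\hat\nu\ne0$. Hence $G^\pm=0$, and the two limits coincide by Theorem 1.

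We may thus assume that $\tilde f,\tilde g$ are admissible, that $\delta$ is small and that (3.12) holds. Let $G$ be one of $G^\pm$ with $\|G\|_{\mathbb R}=d$. It is supported in $I=[-R_0,R_0]$, where $R_0\ge1$ is independent of $\rho$. By Lemma 1,
$$|G|\le C\delta,\qquad|G'|\le C\delta\ell^2,\qquad\|G*\nu\|_{L^2}^2\le\zeta\|G\|_{L^1}\le C\zeta\delta . \tag{4.1}$$

*(a)* Split the Fourier inversion integral at frequency $\lambda\ge1$ and apply the Cauchy–Schwarz inequality. This gives
$$d\le C\lambda^{\beta+1/2}(\zeta\delta)^{1/2}+C\lambda^{-1/2}\delta\ell^2 .$$
Insert this in $\delta\le Cd\ell^{20}$, with $\lambda$ a large multiple of $\ell^{44}$. The second term is absorbed, and we obtain $\delta\le C\ell^{84+88\beta}\zeta$. Since either $\delta\le\zeta$ or $\ell\le\log(e+1/\zeta)$, part (a) follows.

*(b)* We show that the low moments of $G$ are small, and that they control $G$.

*Moments.* The entire function $\hat G$ is uniformly bounded on each complex disc. On a real interval about zero where $|\hat\nu|\ge1/2$, its $L^2$ norm is at most $C\zeta^{1/2}$. Its derivative is bounded, so its supremum there is at most $C\zeta^{1/3}$. By the two-constants theorem, $|\hat G|\le C\zeta^\eta$ on the unit disc for some $\eta>0$. Cauchy's estimates give
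$$\Big|\int t^jG(t)\,dt\Big|\le C\,j!\,\zeta^\eta,\qquad j\ge0. \tag{4.2}$$

*Piecewise approximation.* Let $R_1\ge2R_0$, to be chosen below. By (F1), $\tilde f$ and $\tilde g$ differ from their affine parts by $O(\rho|z|^2)$ for complex $|z|\le c/\rho$.

For small $\rho$, Rouché's theorem shows that $\tilde f(A+se_\theta)=t$ has a unique root in a disc $|s|<CR_1$ whenever $|t|\le R_1$. This root is holomorphic in $t$. By (3.13), the distribution function on $[\tilde f(A),\tilde f(V^\pm)]$ extends holomorphically to $|t|<R_1$, with bound $CR_1^2$. Starting from $B$ gives the same conclusion on $[\tilde f(V^\pm),\tilde f(B)]$. Both statements also hold for $\tilde g$.

The six vertex values of $\tilde f,\tilde g$ on the chosen triangle delimit five intervals, outside which $G=0$. Three have length at most $\delta$, and two have length at least $c$. Taylor expansion gives a function $\Pi$, polynomial of degree at most $k$ on each interval and zero elsewhere, with
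$$|G-\Pi|\le CR_1^2\,(R_0/R_1)^k. \tag{4.3}$$

By (3.12) and (4.1), $|G|\ge d/2$ on an interval of length $c\ell^{-22}>3\delta$. Hence $\|G\|_{I_0}\ge d/2$ on one of the two long intervals, which we call $I_0$.

*Testing with a polynomial.* We use the classical sign-change argument for moments. For $k\ge1$, the function $\Pi$ changes sign at most $5k+4\le9k$ times. So there is a polynomial $W=\pm\prod_j(t-t_j)$ of degree at most $9k$, with roots in $I$, such that $\Pi W\ge0$ almost everywhere.

Chebyshev's bound for monic polynomials gives $\|W\|_{I_0}\ge c^k$. By the Remez inequality, a polynomial of degree at most $j$ has modulus at least $12^{-j}$ times its maximum on two thirds of $I_0$. Applying this to $\Pi$ and to $W$,
$$\int\Pi W\ge C_2^{-k}\|\Pi\|_{I_0}.$$
Enlarging $C_2$, we also bound by $C_2^k$ both $\|W\|_I$ and the sum of the absolute values of the coefficients of $W$. The constant $C_2$ depends on neither $R_1$ nor $\rho$.

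Now write $\int\Pi W=\int(\Pi-G)W+\int GW$ and use (4.2) and (4.3):
$$d\le CR_1^2\,(C_2^2R_0/R_1)^k+C\,C_2^{2k}(9k)!\,\zeta^\eta .$$
Choose $R_1=2C_2^2R_0$, which fixes the reduction of $\rho_0$. Take $k=\lfloor c\log(1/\zeta)/\log\log(1/\zeta)\rfloor$ with $c$ small. Then $d\le C2^{-k}+C\zeta^{\eta/2}$, and (3.8) proves (b). ∎

In Design I, define
$$R_n^{\rm loc}(\omega)=\inf_{\check f}\sup_{f_0\in\mathcal F_m}\mathbb E\|\check f-f_0\|_\omega ,$$
where the infimum runs over estimators that see all the pairs $(\mathbf p_{ij},z_{ij})$.

**Theorem 3.** *Let $\hat f$ solve Problem 1, let $\omega\subset\Omega$ be compact, and let $n$ be large. The following bounds hold uniformly over $f_0\in\mathcal G$.*

*(i) Let $\nu$ be ordinary smooth of order $\beta$, and put $a=85+88\beta$. In Design I,*
$$\mathbb E\|\hat f-f_0\|_{Q_\rho}\le Cn^{-1/2}(\log n)^a .$$
*In both designs, $\mathbb E\|\hat f-f_0\|_\omega\le Cn^{-c}$.*

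*(ii) If in addition the location family of $\nu$ has finite Fisher information, then in Design I*
$$\mathbb E\|\hat f-f_0\|_\omega\le C(\log n)^a\,R_n^{\rm loc}(\omega).$$

*(iii) For every $\nu$, in both designs,*
$$\mathbb E\|\hat f-f_0\|_\omega\le C\exp(-c\log n/\log\log n).$$

*Proof.* By the Dvoretzky–Kiefer–Wolfowitz inequality, $J(f_0)\le\sqrt{\log n/n}$ outside an event of probability $O(n^{-2})$. On that event the error is at most $2M$.

Otherwise, since $J(\hat f)\le J(f_0)$, Lemma 3 applies to $f=f_0$ and $g=\hat f$ with $\zeta=2\sqrt{\log n/n}$. In Design II we use a probe for which $f_0$ satisfies the shear condition. Together with (F2), this proves (i) and (iii).

For (ii) we use a modulus of continuity, as in [12]:
$$\mathfrak m(s)=\sup\{\|f-g\|_\omega:\ f,g\in\mathcal F_m,\ \|f-g\|_{Q_\rho}\le s\}.$$
Since $\mathcal F_m$ is convex, $\mathfrak m(\lambda s)\le\lambda\,\mathfrak m(s)$ for $\lambda\ge1$. With $s_n=c_0n^{-1/2}$, part (i) gives
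$$\mathbb E\|\hat f-f_0\|_\omega\le\mathfrak m(s_n)\big(1+s_n^{-1}\mathbb E\|\hat f-f_0\|_{Q_\rho}\big)\le C(\log n)^a\,\mathfrak m(s_n).$$

If $\|f-g\|_{Q_\rho}\le s_n$, finite Fisher information bounds the squared Hellinger distance between the two located samples by $Cns_n^2$. For small $c_0$, their total variation distance is at most $1/2$. Le Cam's two-point bound gives $R_n^{\rm loc}(\omega)\ge\mathfrak m(s_n)/4$. ∎

Part (ii) covers extrapolation far from the beams. With Laplace errors, for instance, deleting every location costs at most a power of $\log n$ on every compact set.

**Remark 3.** In Design I, suppose that $f_0$ is only within $\xi$ of some $f^*\in\mathcal F_m$ on $Q_\rho$. For a misfit $g_0=Lf_0-u$ as in [5], elliptic regularity gives $\xi\le C\|g_0\|_{L^2}$, provided that the corrected solution lies in $\mathcal F_m$. Since $F_{f^*}^{D^\pm}$ is Lipschitz, $J(f^*)\le J(f_0)+C\xi$. Applying Lemma 3 to $f^*$ and $\hat f$ proves the first bound of (i), with $n^{-1/2}+\xi$ in place of $n^{-1/2}$.

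### 4.2 Lower bound for Gaussian errors

Let $D_1,\dots,D_N\subset\Omega$ now be arbitrary fixed beams of positive area. Let $\omega\subset\Omega$ be compact with nonempty interior.

**Assumption 2.** The class $\mathcal G$ contains an element $f_*$ with $\|f_*\|_\Omega<M$. If $\mathcal G=\mathcal F_m$, this element satisfies the shear condition strictly.

**Lemma 4.** *Under Assumption 2, for every $k\ge1$ there are $f_\pm\in\mathcal G$ whose first $k$ moments agree on every beam, and such that $\|f_+-f_-\|_\omega\ge ce^{-Ck}$.*

*Proof.* After a dilation, $\bar\Omega$ lies in the unit disc $B_1$. Use a cutoff to extend $L$ from a neighborhood of $\bar\Omega$ to a smooth elliptic operator with $\gamma\ge0$ that equals $-\Delta$ outside $B_1$.

Let $\mathcal V$ be the space of solutions of $L\varphi=0$ in $B_4$ whose boundary values are trigonometric polynomials of degree at most $Nk$. Its dimension is $2Nk+1$.

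For $1\le r\le4$, the $j$-th angular Fourier coefficient of $\varphi$ is a combination of $r^j$ and $r^{-j}$, or of $1$ and $\log r$. Its modulus at $r=4$ is at most $C4^{|j|}$ times the larger of its moduli at $r=1$ and $r=2$. The maximum principle and (F2) therefore give
$$\|\varphi\|_{B_4}\le e^{Ck}\|\varphi\|_{\bar B_2}\le e^{C'k}\|\varphi\|_\omega^\alpha\|\varphi\|_{B_4}^{1-\alpha}.$$
Thus $\|\varphi\|_\omega\ge e^{-Ck}\|\varphi\|_{B_4}$ on $\mathcal V$.

By Assumption 2 and (F3), there is $\tau>0$, independent of $k$, such that $f_*\pm\varphi\in\mathcal G$ whenever $\|\varphi\|_{B_4}=\tau$. On this sphere of $\mathcal V$, the map
$$\varphi\mapsto\Big(\int_{D_i}\big[(f_*+\varphi)^j-(f_*-\varphi)^j\big]\Big)_{i\le N,\ 1\le j\le k}\in\mathbb R^{Nk}$$
is continuous and odd. It has a zero by the Borsuk–Ulam theorem. Take $f_\pm=f_*\pm\varphi$. ∎

In particular, no fixed number of beam means, or of higher moments, identifies the field.

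**Theorem 4.** *Let $\nu=\mathcal N(0,\sigma^2)$ with $\sigma>0$. Under Assumption 2, for any fixed finite family of beams and all large $n$,*
$$\inf_{\check f}\sup_{f_0\in\mathcal G}\mathbb E\|\check f-f_0\|_\omega\ge c\exp(-C\log n/\log\log n),$$
*where the infimum runs over all estimators based on (2.1). In Designs I and II the minimax risk is therefore $\exp(-\Theta(\log n/\log\log n))$.*

*Proof.* We use moment matching, as in [17, 21]. Take $f_\pm$ from Lemma 4. Let $\Delta_j$ be the difference of their $j$-th moments on a given beam, so that $|\Delta_j|\le2M^j$.

Expand the two densities of $z_{ij}$, relative to $\nu$, in Hermite polynomials. By the Cauchy–Schwarz inequality, their $L^1$ distance is at most
$$\Big(\sum_{j>k}\frac{\Delta_j^2}{\sigma^{2j}j!}\Big)^{1/2}\le\frac{C^k}{\sqrt{k!}} .$$
Take $k=\lceil3\log n/\log\log n\rceil$. The total variation distance between the whole samples is at most $NnC^k/\sqrt{k!}$, which tends to zero. Le Cam's bound gives the inequality. The last assertion follows from Theorem 3(iii). ∎

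With Gaussian errors and observed locations, a polynomial rate is available: average locally in a beam, select a nearest element of $\mathcal G$, and apply (F2). So for Gaussian errors the locations do change the rate, although the rate without them is still faster than every power of $1/\log n$.

## 5 Application to flow in a vessel of unknown shape

Consider a steady, fully developed Newtonian flow in a straight vessel with bounded, connected, open cross-section $\Omega'$. Its velocity $f\in C(\bar\Omega')$ satisfies
$$-\Delta f=u\ \text{ in }\Omega',\qquad f=0\ \text{ on }\partial\Omega',$$
where the constant $u>0$ is the pressure drop per unit length divided by the viscosity. In [5] the cross-section is reconstructed separately, by magnetic resonance imaging. In the present idealized model, the Doppler data already contain it.

**Corollary 1.** *Fix an open disc $\Omega$ and constants $M,u_0>0$. There are eight non-overlapping beams in $\Omega$ whose histograms determine $(u,\Omega',f)$ among all such flows with $\Omega'\supset\Omega$, $u\ge u_0$ and $\|f\|_\Omega\le M$.*

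*Proof.* Take the six beams of Theorem 2 for the equation $-\Delta f=1$ and the bound $M/u_0$. Add a small disc and an adjacent concentric annulus.

The mean of $f$ over a disc $B_r(z)$ is $f(z)-ur^2/8$, so the last two beams determine $u$. Theorem 2, applied to $f/u$, then determines $f$ on $\Omega$.

Let $(\Omega_1,f_1)$ and $(\Omega_2,f_2)$ give the same data, and let $O$ be the component of $\Omega_1\cap\Omega_2$ containing $\Omega$. By analyticity and continuity, $f_1=f_2$ on $\bar O$. Every point of $\partial O$ lies on one of the two walls, so both functions vanish there. Since $f_i>0$ in $\Omega_i$, the set $\partial O$ meets neither domain. By connectedness, $\Omega_1=O=\Omega_2$. ∎

## Discussion and future developments

For the classes considered here, a fixed number of histograms identifies a field that no fixed number of means can identify. With ordinary smooth errors of finite Fisher information, two histograms are as informative as the located sample, up to logarithms. The geometry of the beams is essential, as Remark 2 shows.

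The stability and risk bounds require probes that are small in terms of the operator and the a priori bounds. For large probes we have proved only the uniqueness statement of Proposition 1. We make no claim about the seven-beam clinical layout of [5]. The logarithmic exponents have not been optimized, and the constants in the Gaussian exponent do not match. Problem 1 is nonconvex, and we have not studied its computation.

Two extensions are of particular interest for echo-Doppler data. One is the parabolic model of [5, Chapter 3], in which the histograms evolve during a heartbeat. The other is an unknown error law, which would have to be recovered together with the field by comparing different beams.
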